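# Forgetting in the Iterated Prisoner's Dilemma game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents who play the Iterated Prisoner's Dilemma with the Pavlov rule eventually all cooperate, and so forget how they started. We ask how much they remember along the way. For $n$ agents on a complete graph, we prove that the current state and the record of who met whom determine $(2-2\log 2+o(1))n$ bits of the initial state, at every superlinear and subexponential time. We also find the number of bits at time $e^{\alpha n}$ for every $\alpha$. This curve has a phase transition at an explicit value $\alpha_*=0.00554\ldots$. Up to that point Pavlov is asymptotically optimal among all rules which leave the two players in a common state. After it, Pavlov loses one bit for each doubling of time, to first order.

**Keywords:** Prisoner's dilemma, Pavlov rule, random matrix products, rank, minimum cut, large deviations

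## 1 Introduction

In the *co-learning* model of Shoham and Tennenholtz [15], random pairs of neighbouring agents meet, play a game and revise their actions. For the Prisoner's Dilemma with one step of memory, the revision is the *Pavlov* rule: both players cooperate next time if they have just agreed, and both defect otherwise. On a connected graph this leads to universal cooperation from every initial state.

Work on this process has concentrated on the time taken. Dyer, Goldberg, Greenhill, Istrate and Jerrum [3] proved that it is $O(n\log n)$ on the cycle and exponential on the complete graph. Mossel and Roch [12] found exponential behaviour on trees, and Dyer and Mohanaraj [4] studied a less forgiving rule on the cycle. Istrate, Marathe and Ravi [9] wrote the process as a product of matrices over $\mathbb F_2$, in order to decide when an adversarial schedule can prevent cooperation.

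These results leave open whether the initial state matters during an exponentially long wait. Suppose that all $2^n$ initial states are run through the same sequence of meetings. How many different states remain after $t$ steps? We answer this question for the complete graph, on all time scales beyond the linear one.

The question concerns the rank of a long product of sparse singular matrices. The rank of a single sparse random matrix with given degree distributions was found by Coja-Oghlan, Ergür, Gao, Hetterich and Rolvien [2], but their model does not include such products. The closest phenomenon that we know of is the purification of monitored quantum circuits. There Gullans and Huse [8] and Nahum, Roy, Skinner and Ruhman [14] describe an entropy plateau followed by logarithmic decay, and [14] compares it with a minimum cut. Their analyses concern different models and rest largely on physical arguments and simulation. For the Pavlov process we obtain both the rank and the minimum cut rigorously, and locate the time at which they separate.

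## 2 Preliminaries

Logarithms are natural. There are $n\ge4$ agents, and a state is a vector $x\in\mathbb F_2^n$, with 0 for *cooperate* and 1 for *defect*. Its *weight* $|x|$ is the number of defectors. The *schedule* is a sequence of independent uniformly random edges of the interaction graph. When $\{i,j\}$ is chosen, both $x_i$ and $x_j$ become $x_i+x_j$. Thus the state after $t$ steps is $M_tx$, where $M_t$ is a product of $t$ independent symmetric matrices. Define the *memory* of the population by

$$R_t=\operatorname{rank}_{\mathbb F_2}M_t .$$

Exactly $2^{R_t}$ states remain after $t$ steps. Equivalently, an observer who knows the schedule and sees the current state learns exactly $R_t$ bits of a uniformly random initial state. The memory never increases.

On the cycle it vanishes quickly. The potential function of [3], applied to each column of $M_t$, gives $\mathbf E R_t\le\frac{49}{47}n(1-\frac2{49n})^t$. This is $o(n)$ as soon as $t/n\to\infty$. From now on the graph is $K_n$, and we write $m=n-1$ and $N=\binom n2$.

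The schedule itself limits the memory. Form a directed network with a source and a sink for each agent, and a node for each of the first $t$ meetings. Each agent contributes a path from her source, through her meetings in order, to her sink. The *capacity* $C_t$ is the largest number of node-disjoint paths from sources to sinks. By Menger's theorem, some $C_t$ nodes meet every such path, and the values at these nodes determine the final state. Hence

$$R_t\le C_t. \tag{1}$$

The same argument shows that at most $2^{C_t}$ states remain under any rule which gives the two players a common bit computed from their old bits. This includes nonlinear rules, rules which change with time, and rules designed with knowledge of the whole schedule.

For $q\ge1$ let

$$c(q)=\int_0^1\frac{2(q-1)y}{1+y+2(q-1)y^2}\,dy,$$

and for $\alpha\ge0$ let

$$f_R(\alpha)=\max\Big\{0,\ \sup_{1<q\le2}\frac{c(q)-\alpha}{\log q}\Big\},\qquad f_C(\alpha)=\sup_{q>1}\frac{c(q)-\alpha}{\log q}.$$

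With $\omega=\arccos(3/4)/\sqrt7$, put

$$c_*=\log2-\omega=0.41997\ldots,\qquad r_*=\frac{2+8\omega}7=0.59790\ldots,\qquad \alpha_*=c_*-r_*\log2=0.00554\ldots.$$

**Theorem 1** *Let $t=t(n)$ satisfy $t/n\to\infty$ and $n^{-1}\log t\to\alpha\in[0,\infty)$. Then $R_t/n\to f_R(\alpha)$ in probability. Here*

$$f_R(0)=2-2\log2=0.61370\ldots,\qquad f_R(\alpha)=\frac{c_*-\alpha}{\log 2}\quad\text{for }\alpha_*\le\alpha\le c_* .$$

*If $\alpha>c_*$ then $R_t=0$ with probability $1-o(1)$.*

**Theorem 2** *Under the same assumptions, $C_t/n\to f_C(\alpha)$ in probability. We have $f_R(\alpha)=f_C(\alpha)$ if and only if $\alpha\le\alpha_*$. Also $f_C(\alpha)=\frac12$ for $\alpha\ge\frac12\log2$.*

A uniformly random initial state is absorbed by time $t$ with probability $\mathbf E\,2^{-R_t}$. So its absorption time is $(e^{c_*}+o(1))^n$, where $e^{c_*}=1.5219\ldots$. This exponent concerns a single trajectory, and is of the kind computed in the theory of branching and annihilation [5]. On its own it gives only the lower bound $c_*/\log2=0.6059\ldots$ for $R_t/n$ at subexponential times. Theorem 1 shows that this bound is not sharp.

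We will need a wider class of processes. Fix a field and nonzero elements $\xi_t,\zeta_t$ of it for $t\ge1$. In the corresponding *weighted process*, if $i<j$ meet at step $t$ then both take the value $\xi_tx_i+\zeta_tx_j$. The rank of its matrix is at most $C_t$, as in (1).

The *generic process* is the one whose weights are independent indeterminates over $\mathbb Q$. Its rank equals $C_t$. Indeed, by Lindström's lemma [10], each minor is a signed sum over families of node-disjoint paths with the given sources and sinks. Different families contribute different monomials, so nothing cancels.

**Corollary 1** *Under the assumptions of Theorem 1 with $\alpha\le\alpha_*$, the rank of any weighted process after $t$ steps, divided by $n$, tends to $f_R(\alpha)$ in probability.*

For example, the constant $2-2\log2$ also gives the rank of the repeated averaging process of [1], in which $\xi_t=\zeta_t=\frac12$.

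## 3 The capacity of a random schedule

The expected change in the rank is not a function of the rank, so we follow a polynomial which carries more information. Fix a real number $q>1$, and put

$$\theta=1/q,\qquad\delta=1-\theta,\qquad\kappa=\theta/\delta=1/(q-1).$$

Let $M$ be an $n\times n$ matrix over any field. For $Z\subseteq\{1,\dots,n\}$, let $r(Z)$ be the rank of the rows indexed by $Z$. For $0\le y\le 1$, define

$$g(y)=g_M(y)=\mathbf E_Z\,\theta^{r(Z)},$$

where $Z$ contains each index independently with probability $1-y$.

This is a form of the Tutte polynomial of the rows. For $q=2$ and a binary matrix, it is the normalised weight enumerator of the column space [6]. It is important here that $q$ need not be the size of a field. The use of a random set $Z$ to control dependence between rows is related to the pinning method of [11, 2].

We write $g_0(y)=(\theta+\delta y)^n$ for the polynomial of the identity matrix. For every $M$,

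$$g(0)=q^{-\operatorname{rank}M},\qquad g(1)=1,\qquad g\ge g_0,\qquad 0\le g'\le n(q-1)g. \tag{2}$$

The third statement holds because $r(Z)\le|Z|$. The fourth follows from

$$g'=\sum_i\mathbf E_Z\big[\theta^{r(Z\setminus\{i\})}-\theta^{r(Z\cup\{i\})}\big], \tag{3}$$

since each difference lies between $0$ and $(q-1)\theta^{r(Z)}$. Finally, let

$$b(y)=y^2+\frac{\kappa(1+y)}2,\qquad a(y)=(1-y)b(y),\qquad V(y)=\int_0^y\frac{z\,dz}{b(z)}.$$

Then $V(1)=c(q)$, $aV'=y(1-y)$ and $a\le1+\kappa=1/\delta$.

### 3.1 One step of the process

Let $M$ be the matrix of a weighted process at some time. Let $\Delta g$ be the sum, over all $N$ choices of the next pair, of the resulting change in $g$.

**Lemma 1** *Let $0<y<1$ and $Q=(g')^2/g-\delta g'/y$. Then $g''\ge Q$ and*

$$\Delta g+my(1-y)g'\ \ge\ aQ-q(g''-Q). \tag{4}$$

*If $q\le2$, or if the process is generic, then also*

$$\Delta g+my(1-y)g'\ \le\ ag''. \tag{5}$$

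**Proof.** Fix a pair $\{i,j\}$ and condition on $Y=Z\setminus\{i,j\}$. Consider rows $i$ and $j$ modulo the span of the rows in $Y$. There are four cases. The table gives the conditional expectation of $\theta^{r(Z)-r(Y)}$ when $i$ and $j$ are omitted from $Z$ with probabilities $y_i$ and $y_j$.

| Type | Rows $i,j$ modulo the span | Conditional expectation |
|---|---|---|
| 0 | both zero | $1$ |
| 1 | exactly one nonzero, say row $i$ | $\theta+\delta y_i$ |
| 2 | linearly independent | $(\theta+\delta y_i)(\theta+\delta y_j)$ |
| 3 | nonzero and parallel | $\theta+\delta y_iy_j$ |

Let $S_k$ be the sum over all pairs of $\mathbf E_Y[\theta^{r(Y)};\ \text{type }k]$. Apply $\partial_i+\partial_j$ and $\partial_i\partial_j$ to the last column, set $y_i=y_j=y$ and sum over pairs. This gives

$$mg'=\delta\big(S_1+2(\theta+\delta y)S_2+2yS_3\big),\qquad g''=2\delta^2S_2+2\delta S_3. \tag{6}$$

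When $i$ and $j$ meet, type 0 is unchanged, and types 1 and 2 become type 3. Type 3 is unchanged unless the two rows cancel, in which case it becomes type 0. Let $S_3^*$ be the part of $S_3$ for which they cancel. In the generic process $S_3^*=0$, since the new weights are fresh indeterminates. From the table,

$$\Delta g=\delta(1-y)\big(-yS_1+\theta(1-y)S_2+(1+y)S_3^*\big).$$

Since $\theta(1-y)+2y(\theta+\delta y)=2\delta b$, we obtain

$$\Delta g+my(1-y)g'=2\delta^2aS_2+\delta(1-y)\big(2y^2S_3+(1+y)S_3^*\big). \tag{7}$$

On the other hand,

$$ag''=2\delta^2aS_2+\delta(1-y)\big(2y^2S_3+(1+y)\kappa S_3\big).$$

If $q\le2$ then $\kappa\ge1$. So $S_3^*\le\kappa S_3$ under either hypothesis, which proves (5).

For (4), let $U$ be the number of rows outside the span of the rows in $Z$. By (3) and the definition of the types,

$$\delta\,\mathbf E_Z[\theta^{r(Z)}U]=yg',\qquad \mathbf E_Z[\theta^{r(Z)}U(U-1)]=2y^2(S_2+S_3).$$

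Put $P=2\delta^2(S_2+S_3)$. The Cauchy–Schwarz inequality gives $P\ge Q$. By (6), $g''-P=2\delta\theta S_3\ge0$, so $g''\ge Q$. Finally, using $\delta a\le1$, the right side of (7) is at least

$$2\delta^2aS_2=aP-\delta aq(g''-P)\ \ge\ aP-q(g''-P)\ \ge\ aQ-q(g''-Q).\qquad\square$$

### 3.2 Bounding the moments

Inequality (5) gives a potential function with exponentially small upward drift.

**Lemma 2** *Let $D_t$ be the rank of a weighted process after $t$ steps. If $q\le 2$, or if the process is generic, then*

$$\mathbf E\,q^{-D_t}\le B_q(1+t)e^{-nc(q)},$$

*where $B_q$ depends only on $q$.*

**Proof.** Define

$$\Phi(M)=\int_0^1\big(g_M-g_0\big)\frac{e^{-mV}}{a}\,dy .$$

By (2) the integrand is nonnegative. It is bounded because the polynomial $g_M-g_0$ vanishes at 1. By (5), the expected change of $\Phi$ in one step is at most

$$\frac1N\int_0^1\big(e^{-mV}g'\big)'\,dy=\frac{e^{-mc(q)}g'(1)-g'(0)}N\le\frac{2(q-1)}m\,e^{-mc(q)}. \tag{8}$$

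Initially $\Phi=0$. It remains to bound $q^{-\operatorname{rank}M}$ in terms of $\Phi(M)$.

Since $b(y)\ge y(\kappa+y)$, the function $(\theta+\delta y)e^{-V(y)}$ is nondecreasing. Therefore $g_0(y)\le e^{nV(y)-nc(q)}$. For $y\le1/n$ we have $nV(y)\le n(q-1)y^2\le q-1$. So on $[0,1/n]$,

$$g_0\le e^{q-1-nc(q)},\qquad e^{-mV}/a\ge\delta e^{1-q},\qquad g_M\ge q^{-\operatorname{rank}M}.$$

Restricting the integral defining $\Phi$ to this interval gives

$$q^{-\operatorname{rank}M}\le e^{q-1}\big(e^{-nc(q)}+n\Phi(M)/\delta\big).$$

Now take expectations and use (8). □

Inequality (4) gives a matching lower bound. We treat it as a Hamilton–Jacobi inequality and integrate along a curve, an idea familiar from mean-field spin systems [7, 13].

**Lemma 3** *Let $q>1$ and $0<\varepsilon<\frac12$. Let $\tau$ be a Poisson variable with mean $n/\varepsilon$, independent of the schedule. Then*

$$\log\mathbf E\,q^{-C_\tau}\ge-nc(q)-(q-1)\big(2\varepsilon n+9q\varepsilon^{-3}\big).$$

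**Proof.** Run the generic process in continuous time $s$, with each pair meeting at rate 1. The number of steps by time $s_1=2/(\varepsilon m)$ has the law of $\tau$. Let $\bar g(s,y)$ be the expectation of $g(y)$ at time $s$, and let $\varphi=\log\bar g$. We must bound $\varphi(s_1,0)$ from below.

We have $\bar g_s=\mathbf E\,\Delta g$. By Cauchy–Schwarz, $\mathbf EQ\ge\bar g_y^2/\bar g-\delta\bar g_y/y$. The right side of (4) increases with $Q$, so Lemma 1 gives

$$\varphi_s\ge a\varphi_y^2-a\beta\varphi_y-qH,\qquad H\ge0, \tag{9}$$

where $\beta=mV'+\delta/y$ and $H=\varphi_{yy}+\delta\varphi_y/y$. By (2), $\varphi(s,1)=0$ and $0\le\varphi_y\le n(q-1)$. Hence, for every $s$,

$$\int_\varepsilon^{1-\varepsilon}H(s,y)\,dy\le n(q-1)\big(1+\log(1/\varepsilon)\big)\le\frac{n(q-1)}\varepsilon. \tag{10}$$

Let $y(s)$ solve $\dot y=-a(y)\beta(y)$ with $y(0)=1-\varepsilon$, and stop it at the time $s_0$ when it reaches $\varepsilon$. Along the way, $|\dot y|\ge my(1-y)\ge m\varepsilon/2$. The first of these inequalities gives $s_0\le2\log(1/\varepsilon)/m$, so $s_0+1/m\le s_1$.

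For a delay $\sigma\in[0,1/m]$, inequality (9) gives

$$\frac d{ds}\varphi(\sigma+s,y(s))\ge a(\varphi_y-\beta)^2-a\beta^2-qH\ge\beta\dot y-qH .$$

Integrate from $0$ to $s_0$. Moving the endpoints from $1-\varepsilon$ to $1$ and from $\varepsilon$ to $0$ costs at most $2\varepsilon n(q-1)$. Also $\varphi(s,0)$ is nondecreasing in $s$. Therefore

$$\varphi(s_1,0)\ge-mc(q)-\delta\log(1/\varepsilon)-2\varepsilon n(q-1)-q\int_0^{s_0}H(\sigma+s,y(s))\,ds .$$

Now average over $\sigma$. The map $(\sigma,s)\mapsto(\sigma+s,y(s))$ is injective, with Jacobian $|\dot y|\ge m\varepsilon/2$. Its image lies in $[0,s_1]\times[\varepsilon,1-\varepsilon]$. Since $H\ge0$, (10) shows that the average of the last integral is at most

$$m\cdot\frac2{m\varepsilon}\cdot s_1\cdot\frac{n(q-1)}\varepsilon\le\frac{8(q-1)}{\varepsilon^3}.$$

As $\delta\log(1/\varepsilon)\le q(q-1)\varepsilon^{-3}$, the lemma follows. □

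### 3.3 Bounding the capacity

For the rest of the paper, let

$$L=n^4,\qquad\Lambda(\lambda)=c(e^\lambda),\qquad I(\lambda)=\Lambda(\lambda)-\lambda\Lambda'(\lambda).$$

Take $\varepsilon=n^{-1/4}$ in Lemma 3. For large $n$ we have $\operatorname{Prob}[\tau>L]\le e^{-n^2}$, and $C_L\le C_\tau$ when $\tau\le L$. Together with Lemma 2, this gives

$$\lim_{n\to\infty}\frac1n\log\mathbf E\,e^{-\lambda C_L}=-\Lambda(\lambda)\qquad\text{for every }\lambda>0. \tag{11}$$

**Lemma 4** *As $\lambda$ increases from $0$ to $\infty$, the function $\Lambda'$ decreases strictly from $2-2\log2$ to $\frac12$, and $I$ increases strictly from $0$ to $\frac12\log2$. We have $f_C(I(\lambda))=\Lambda'(\lambda)$. At $\lambda=\log2$, the values of $\Lambda,\Lambda',I$ are $c_*,r_*,\alpha_*$. The functions $f_R$ and $f_C$ have the properties stated in Theorems 1 and 2.*

**Proof.** The function $\Lambda$ is analytic, and it is concave by (11) and Hölder's inequality. We have $\Lambda(0)=0$ and $\Lambda'(0)=\int_0^12y/(1+y)\,dy=2-2\log2$. Since $b'=2y+\kappa/2$,

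$$c(q)=\frac12\log(2q)-\frac\kappa4\int_0^1\frac{dy}{b(y)} .$$

The last term is $O(\sqrt\kappa)$. So the concave function $\psi(\lambda)=\Lambda(\lambda)-\lambda/2$ tends to $\frac12\log2$. In particular $\Lambda$ is not linear and, being analytic, it is strictly concave. Also $0\le\lambda\psi'(\lambda)\le2(\psi(\lambda)-\psi(\lambda/2))\to0$. With $I'=-\lambda\Lambda''$, this proves the first sentence of the lemma.

For $q=2$, put $p(y)=1+y+2y^2$. Then $\int_0^1dy/p=2\omega$, so $c(2)=c_*$. Moreover,

$$\Lambda'(\log2)=4\int_0^1\frac{y+y^2}{p^2}\,dy=\frac47\int_0^1\frac{dy}p-\frac27\Big[\frac{5y+3}p\Big]_0^1=r_* .$$

Finally, the derivative of $(\Lambda(\lambda)-\alpha)/\lambda$ is $(\alpha-I(\lambda))/\lambda^2$. For $\alpha=0$, the supremum of this quotient is therefore $\Lambda'(0)$. For $0<\alpha<\frac12\log2$, the quotient increases strictly until $I(\lambda)=\alpha$, where its value is $\Lambda'(\lambda)$, and then decreases strictly. The maximum lies in $(0,\log 2]$ exactly when $\alpha\le\alpha_*$. For $\alpha\ge\frac12\log2$, the quotient increases to $\frac12$. The remaining statements follow. □

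At exponential times the capacity is set by rare stretches of the schedule. The next lemma bounds their probability by the usual change of measure.

**Lemma 5** *Fix $\lambda,\varepsilon>0$. For large $n$,*

$$\operatorname{Prob}\big[C_L\le(\Lambda'(\lambda)+\varepsilon)n\big]\ge e^{-(I(\lambda)+\varepsilon)n}.$$

**Proof.** Tilt the law of $C_L$ by $e^{-\lambda C_L}$. For fixed $u$ with $|u|<\lambda$, (11) shows that the tilted expectation of $e^{-uC_L}$ is

$$\exp\big(-n(\Lambda(\lambda+u)-\Lambda(\lambda))+o(n)\big).$$

Markov's inequality, with small $u$ of each sign, shows that $C_L/n\to\Lambda'(\lambda)$ in probability under the tilted law. Thus, for any $\varepsilon'>0$, the event $|C_L/n-\Lambda'(\lambda)|\le\varepsilon'$ has original probability at least

$$\exp\big(-n\Lambda(\lambda)+\lambda(\Lambda'(\lambda)-\varepsilon')n-o(n)\big).$$

Take $\varepsilon'$ small enough. □

**Proof of Theorem 2 and Corollary 1.** Let $D_t$ and $q$ be as in Lemma 2. For $\varepsilon>0$, Markov's inequality gives

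$$\operatorname{Prob}\Big[\frac{D_t}n\le\frac{c(q)-\alpha}{\log q}-\varepsilon\Big]\le B_q(1+t)e^{-\alpha n}q^{-\varepsilon n}=o(1). \tag{12}$$

This gives the lower bound $f_C(\alpha)$ for $C_t/n$, and the lower bound $f_R(\alpha)$ for every weighted process. Since $D_t\le C_t$, it remains to bound $C_t$ from above.

Suppose that $\alpha=0$. In Lemma 3, keep $n$ fixed, divide by $\log q$ and let $q$ decrease to 1. We obtain

$$\mathbf E\,C_\tau\le(2-2\log2+2\varepsilon)n+9\varepsilon^{-3}.$$

Since $t/n\to\infty$, we have $\operatorname{Prob}[\tau>t]=o(1)$ for each fixed $\varepsilon$. Hence $\limsup\mathbf E\,C_t/n\le2-2\log2$. With (12), this gives convergence in probability.

Suppose that $\alpha>0$. Choose $\lambda,\varepsilon>0$ with $I(\lambda)+\varepsilon<\alpha$, and divide the schedule into $\lfloor t/L\rfloor$ independent blocks of length $L$. By Lemma 5, with probability $1-o(1)$ some block has capacity at most $(\Lambda'(\lambda)+\varepsilon)n$. The rank of a product is at most the rank of each factor, so the same bound holds for $C_t$. By Lemma 4, the infimum of $\Lambda'(\lambda)+\varepsilon$ over these choices is $f_C(\alpha)$. □

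## 4 Forgetting by cancellation

Corollary 1 proves Theorem 1 for $\alpha\le\alpha_*$, and (12) gives the lower bound for every $\alpha$. We now prove the upper bound for $\alpha>\alpha_*$, working with the Pavlov process over $\mathbb F_2$.

A space of dimension $k$ contains $2^k-1$ nonzero states, and each is absorbed at a rate of about $e^{-c_*n}$. The dimension should therefore fall at a rate of about $2^ke^{-c_*n}$, unless the absorptions come in large clusters. We show that this rate is achieved when $k\le r_*n$. All $o(n)$ terms below are uniform in the states and subspaces concerned.

We start with a single trajectory. If its weight is $w$, then at the next step the weight becomes $w+1$ with probability $w(n-w)/N$, becomes $w-2$ with probability $\binom w2/N$, and is otherwise unchanged. Let $J$ be the set of integers within distance 2 of $(n+1)/2$.

**Lemma 6** *From any initial state $x$, the weight enters $J\cup\{0\}$ within $L$ steps with probability at least $1-16^{-n}$. Moreover,*

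$$\operatorname{Prob}[M_Lx\ne0,\ M_{5L}x=0]\le e^{-c_*n+o(n)}.$$

**Proof.** The expected change in the weight is $w(n+1-2w)/N$. If $w\notin J\cup\{0\}$ then one step cannot cross $(n+1)/2$. So the distance from $(n+1)/2$ decreases in expectation by at least $4/N$. By optional stopping, the expected time to enter $J\cup\{0\}$ is at most $nN/8\le n^3/16$. Applying Markov's inequality in each of $n$ periods of length $n^3$ gives the first statement.

A uniformly random state is absorbed within $5L$ steps with probability $\mathbf E\,2^{-R_{5L}}$. By Lemma 2 this is at most $e^{-c_*n+o(n)}$. Each weight in $J$ has probability $\Omega(n^{-1/2})$ under the uniform law, so by symmetry the same bound holds for every state with weight in $J$. The second statement follows from the strong Markov property. □

Next we show that a nearly balanced state can be absorbed with about this probability while the rank stays high.

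**Lemma 7** *Fix $\eta>0$. For large $n$ there are integers $\ell\le2L$ and $h$, with $|h-n/2|\le\sqrt n$, such that every $x$ of weight $h$ satisfies*

$$\operatorname{Prob}[M_\ell x=0,\ R_\ell\ge r_*n]\ge e^{-(c_*+\eta)n}.$$

**Proof.** By Lemma 4 we can choose $0<\lambda<\log2$ such that $r=\Lambda'(\lambda)$ and $I=I(\lambda)$ satisfy $r>r_*$ and $I+r\log2<c_*+\eta/2$. Fix $0<\varepsilon<\min\{\eta/8,\ \lambda(r-r_*)\}$. By (1), Lemma 5 and Lemma 2,

$$\operatorname{Prob}[R_L\le(r+\varepsilon)n]\ge e^{-(I+\varepsilon)n},\qquad\operatorname{Prob}[R_{2L}<r_*n]\le O(L)\,e^{-(I+\lambda(r-r_*))n}.$$

The second probability is negligible compared with the first.

If the column space of $M_t$ contains a vector of weight 2, then a meeting of the corresponding pair reduces the rank. Before each step, designate such a pair if there is one, and an arbitrary pair otherwise. Over $L$ steps, the number of meetings of designated pairs is binomial with mean $L/N\ge2n^2$. The rank can fall at most $n$ times. So, except with probability $e^{-\Omega(n^2)}$, there is a time in $[L,2L)$ at which the column space has no vector of weight 2.

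Consequently there is a deterministic $\ell\in[L,2L)$ such that, with probability at least $e^{-(I+2\varepsilon)n}$, we have $r_*n\le R_\ell\le(r+\varepsilon)n$ and the column space of $M_\ell$ has no vector of weight 2. The factors of $M_\ell$ are symmetric, independent and identically distributed, so $M_\ell$ has the same law as its transpose. We may therefore replace "column space" by "row space".

On this event, let $x$ be uniform in $\ker M_\ell$. For $i\ne j$, the linear form $x_i+x_j$ does not vanish identically on the kernel, so it is a uniform bit. Hence

$$\mathbf E_x(n-2|x|)^2=\sum_{i,j}\mathbf E_x(-1)^{x_i+x_j}=n.$$

Thus at least three quarters of the kernel has weight within $\sqrt n$ of $n/2$. Averaging over the at most $2^n$ states with such weights, we find one for which the probability in the lemma is at least

$$\tfrac34\,2^{-(r+\varepsilon)n}e^{-(I+2\varepsilon)n}\ge e^{-(c_*+\eta)n}.$$

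By symmetry, this probability depends only on the weight of the state. □

**Lemma 8** *Fix $\eta>0$. For large $n$, every subspace $W\subseteq\mathbb F_2^n$ of dimension $k$, with $1\le k\le r_*n$, satisfies*

$$\operatorname{Prob}[\dim M_{5L}W<k]\ge2^ke^{-(c_*+3\eta)n}.$$

**Proof.** The right side is at most $e^{-\alpha_*n}$. So we may assume that the left side is also at most $e^{-\alpha_*n}$. Take $\ell$ and $h$ from Lemma 7.

Let $x\in W\setminus\{0\}$. By this assumption and Lemma 6, with probability at least $\frac12$ the weight of $M_tx$ lies in $J$ at some time $t\in[L,2L]$. From there it can reach $h$ in $O(\sqrt n)$ moves, each of probability at least $\frac15$. Averaging over time, we find a deterministic $u\in[L,3L]$ with

$$\sum_{x\in W}\operatorname{Prob}\big[|M_ux|=h\big]\ge2^ke^{-o(n)}.$$

Outcomes in which $M_u$ is not injective on $W$ contribute at most $2^ke^{-\alpha_*n}$ to this sum. Hence the expected number of vectors of weight $h$ in $W'=M_uW$ is at least $2^ke^{-o(n)}$.

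Let $K$ be the kernel of the product of the next $\ell$ steps. It is independent of $W'$, and its law is invariant under permutations of the agents. Let $\mathcal A$ be the event that $\dim K\le n-k$. On $\mathcal A$, let $X$ be the number of vectors of weight $h$ in $W'\cap K$, and otherwise let $X=0$. If $X>0$ then $\dim M_{5L}W<k$. Since $k\le r_*n$, Lemma 7 gives

$$\mathbf EX\ge2^ke^{-(c_*+\eta)n-o(n)}. \tag{13}$$

To bound the second moment, we group pairs of vectors by their sum. For $z\ne0$, let

$$O_z=\{v:\ |v|=|v+z|=h\}.$$

If $O_z$ is nonempty, then $|z|=2w$ for some integer $w$, and $O_z$ consists of the vectors with $w$ ones on the support of $z$ and $h-w$ ones elsewhere. So it is a single orbit of the permutations fixing $z$, and

$$|O_z|=\binom{2w}w\binom{n-2w}{h-w}\ge\frac{2^n}{(n+1)^2\,n^{\sqrt n+1}}=2^ne^{-o(n)}.$$

Here we used that $h-w$ is within $\sqrt n$ of $(n-2w)/2$, and that consecutive nonzero binomial coefficients differ by a factor of at most $n$. By symmetry, every $v\in O_z$ satisfies

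$$\operatorname{Prob}[v\in K,\ z\in K,\ \mathcal A]=\frac{\mathbf E\big[|K\cap O_z|;\ z\in K,\ \mathcal A\big]}{|O_z|}\le2^{-k}e^{o(n)}\operatorname{Prob}[z\in K].$$

Condition on $W'$. Sum this inequality over the at most $2^k$ vectors $v\in W'\cap O_z$, and then over $z\in W'\setminus\{0\}$. This bounds $\mathbf E[X(X-1)]$. Since also $X\le|W'\cap K|-1$, we obtain

$$\mathbf EX^2\le e^{o(n)}\,\mathbf E\big[|W'\cap K|-1\big]\le e^{o(n)}\sum_{x\in W}\operatorname{Prob}[M_Lx\ne0,\ M_{5L}x=0].$$

By Lemma 6, this is at most $2^ke^{-c_*n+o(n)}$. With (13),

$$\operatorname{Prob}[X>0]\ge\frac{(\mathbf EX)^2}{\mathbf EX^2}\ge2^ke^{-(c_*+2\eta)n-o(n)}.\qquad\square$$

**Proof of Theorem 1.** Only the upper bound for $\alpha>\alpha_*$ remains. If $\alpha\le c_*$, let $k=\lceil(f_R(\alpha)+\varepsilon)n\rceil$, where $\varepsilon>0$ is small enough that $f_R(\alpha)+\varepsilon<r_*$. If $\alpha>c_*$, let $k=1$. In both cases $2^{-k}e^{c_*n}\le e^{(\alpha-4\eta)n}$ for some fixed $\eta>0$.

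Divide the schedule into blocks of length $5L$. Whenever the rank at the start of a block is at least $k$, apply Lemma 8 to a $k$-dimensional subspace of the current column space. Given the past, the rank falls during that block with probability at least $e^{-(\alpha-\eta)n}$. At most $n$ falls are needed. So the expected number of steps until the rank is below $k$ is at most

$$5Ln\,e^{(\alpha-\eta)n}=o(t).$$

By Markov's inequality, $R_t<k$ with probability $1-o(1)$. □

## 5 Further topics

Lemma 1 uses the symmetry of the complete graph to reduce the problem to one variable. We do not know whether the constant $2-2\log2$ persists, at times just beyond linear, on all regular graphs of growing degree, such as hypercubes. The identity between $\mathbf E\,2^{-R_t}$ and the absorption probability holds on every graph, and it would be interesting to know whether linear memory at polynomial times always forces an exponential absorption time. Finally, Theorem 2 shows that Pavlov falls short of the capacity after time $e^{\alpha_*n}$. It leaves open whether some other one-bit rule, chosen with knowledge of the schedule, can attain the capacity there.
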